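\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}

\title{A Short Proof of the Finite Key Limits for One-Way Information Reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error correction in quantum key distribution discloses part of the raw key. Tomamichel, Martinez-Mateo, Pacher and Elkouss determined the shortest message needed for one-way reconciliation of $n$ independent and identically distributed symbols, at a fixed error probability, up to a gap of $\log n+O(1)$. We give a short proof of their theorem whose only external ingredient is the Fourier inversion formula. Both bounds are read off a single distribution function, that of the conditional self-information plus an independent exponential variable. This function is smooth enough to be estimated directly, so neither the Berry--Esseen theorem nor a smoothing inequality is needed. The proof covers every source with a finite key alphabet and arbitrary side information, and countable key alphabets under a third moment condition. It also halves the gap.
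\end{abstract}

\section{Introduction}

After the quantum phase of a key distribution protocol such as BB84~\cite{bb84}, Alice and Bob hold raw keys $X^n$ and $Y^n$ that are correlated but not equal. In \emph{information reconciliation} (IR), Alice publishes a message from which Bob recovers $X^n$. Security proofs typically subtract the length of this message from the final key. It is therefore important to know how short the message can be at a given block length $n$.

Tomamichel, Martinez-Mateo, Pacher and Elkouss~\cite[Thm.~1]{tmpe} answered this question for memoryless sources up to a logarithmic term. Our purpose is to simplify the proof of their result, counting the probability theory on which it rests as well as the coding arguments. We state the result and compare with earlier proofs in Sec.~\ref{sec:limits}, fix notation in Sec.~\ref{sec:notation}, and give the complete argument in Sec.~\ref{sec:proofs}.

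\section{Fundamental Limits for One-Way Reconciliation}
\label{sec:limits}

Let $(X^n,Y^n)$ consist of $n$ independent copies of a pair $(X,Y)$, where $X$ takes values in a discrete alphabet $\cX$ and $Y$ in any measurable space. In a one-way IR protocol, Alice maps $X^n$ to a syndrome in a finite set $\cM$, and Bob guesses $X^n$ from the syndrome and $Y^n$. Both may use randomness. The protocol is \emph{$\eps$-correct} if the guess is wrong with probability at most $\eps$. We write $p(x|y)$ for the conditional probability of $X=x$ given $Y=y$, and set
\begin{equation*}
 Z:=-\log p(X|Y),\qquad H:=\Exp[Z],\qquad V:=\Var[Z].
\end{equation*}
Thus $H=H(X|Y)$ is the conditional entropy and $V=V(X|Y)$ is the conditional entropy variance.

The leading term $nH$ of the optimal $\log|\cM|$ goes back to Slepian and Wolf~\cite{sw}. Gaussian corrections originate with Strassen~\cite{strassen} and were studied for source coding in~\cite{hayashi,tk}. The following statement contains~\cite[Thm.~1]{tmpe}. Here $\Phi$ is the standard normal distribution function.

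\begin{theorem}
\label{th:main}
Let $0<\eps<1$. Let $\cX$ be finite, or let $\cX$ be countable with $\Exp[Z^3]<\infty$. For large $n$, every $\eps$-correct one-way IR protocol obeys
\begin{equation}
 \log|\cM|\ \ge\ nH+\sqrt{nV}\,\Phi^{-1}(1-\eps)-\frac12\log n-O(1),
 \label{eq:conv}
\end{equation}
and some deterministic $\eps$-correct protocol obeys
\begin{equation}
 \log|\cM|\ \le\ nH+\sqrt{nV}\,\Phi^{-1}(1-\eps)+O(1).
 \label{eq:ach}
\end{equation}
The implied constants depend only on $\eps$ and the law of $(X,Y)$.
\end{theorem}

The proof in~\cite{tmpe} is written for finite $\cX$ and uses that the third moment is finite. For such alphabets the theorem places no condition on the source, and $V=0$ is allowed. The upper bound in~\cite{tmpe} has an additional term $\frac12\log n$, which our argument does not produce.

\subsection{Earlier Proofs}

The converse in~\cite{tmpe} passes through an auxiliary distribution, the min-entropy, the hypothesis testing divergence, data processing and the divergence spectrum. The direct part quotes a one-shot bound from~\cite{yassaee}. The shortest route known to us replaces these steps by the information spectrum bounds of Miyake and Kanaya~\cite{mk,han}; compare~\cite{tk}. Either route reduces the problem to the distribution function of $S=\sum_j Z_j$ and leaves its estimation to the Berry--Esseen theorem. Since this function can have jumps, that theorem needs a smoothing device: Esseen's inequality with a band-limited kernel, or Stein's equation and an induction. A recent account of both is~\cite{vershynin}.

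We avoid this step. The coding problem leads naturally to $S+E$, where $E$ is an independent exponential variable, and the \emph{same} variable governs both directions. Its characteristic function carries a factor $1/(1-iu)$, which is enough decay to estimate the inversion integral as it stands. No smoothing has to be introduced, and none has to be removed.

The individual ingredients have precedents. Proposition~\ref{pr:one-shot}(a) is a linear programming converse of the kind found by Jose and Kulkarni~\cite{jk}. It also follows from a variational formula of Elkayam and Feder~\cite{ef}, who work with the same exponential average and approximate it by the Berry--Esseen theorem. Part (b) is the dependence testing bound~\cite{ppv}, proved by random binning~\cite{cover}. Chen, Effros and Kostina~\cite[Thm.~3 and Eq.~(25)]{cek} used it, again with the Berry--Esseen theorem, to obtain~\eqref{eq:ach} without side information. Auxiliary uniform or exponential variables and transform methods are familiar from saddlepoint approximations in coding~\cite{smg} and differential privacy~\cite{alghamdi}. In Lemma~\ref{lm:normal}, the estimate at low frequencies is the classical one, and the estimate at high frequencies is Wiener's argument for positive definite functions (see~\cite{egr}). Our contribution is to combine these into a proof that needs no limit theorem as an input.

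\subsection{Binary and Continuous Variable QKD}

Both sources considered in~\cite{tmpe} have a binary key alphabet, so Theorem~\ref{th:main} applies to them directly. If $X$ is a uniform bit and $Y$ differs from it with probability $Q\in(0,\frac12)$, then $Z$ equals $-\log Q$ with probability $Q$ and $-\log(1-Q)$ otherwise. Hence $H$ is the binary entropy of $Q$, and $V=Q(1-Q)\log^2\frac{1-Q}{Q}$. If $X$ is a uniform sign and $Y$ is $X$ plus Gaussian noise of variance $\sigma^2$, then $H$ and $V$ are the mean and variance of $Z=\log(1+e^{-2XY/\sigma^2})$.

\section{Notation and Definitions}
\label{sec:notation}

Logarithms are natural. A change of base multiplies all terms of~\eqref{eq:conv} and~\eqref{eq:ach} by the same constant. We write $r_+:=\max\{r,0\}$ and $M:=|\cM|$. The variable $E$ has density $e^{-s}$ on $s\ge0$ and is independent of all other variables.

A \emph{code} consists of probability kernels $\enc(m|x)$ and $\dec(x|m,y)$, and it \emph{succeeds} when the decoder outputs $X$. Shared randomness independent of the source is covered by conditioning on it. For finite $\cX$ the moment condition holds automatically, because $q(-\log q)^3\le27/e^3$ on $(0,1]$ gives $\Exp[Z^3]\le27|\cX|/e^3$.

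We use the inversion formula in the following form~\cite{gp}. If a real random variable $A$ has a continuous distribution function and characteristic function $\alpha$, then $\Pr[A\le t]=\frac12-\frac1\pi\int_0^\infty \operatorname{Im}\big(e^{-iut}\alpha(u)\big)\frac{du}{u}$, as an improper integral. For a second such variable $B$ with characteristic function $\beta$, subtraction gives
\begin{equation}
 \big|\Pr[A\le t]-\Pr[B\le t]\big|\le\frac1\pi\int_0^\infty\frac{|\alpha(u)-\beta(u)|}{u}\,du .
 \label{eq:inv}
\end{equation}

\section{Proofs}
\label{sec:proofs}

\subsection{One-Shot Bounds for General Codes}

We begin with a single pair $(X,Y)$.

\begin{proposition}
\label{pr:one-shot}
Let $\cX$ be finite or countable, let $M\ge1$ be an integer, and put $F(t):=\Pr[Z+E\le t]$.
\begin{itemize}
\item[(a)] For all real $t$, every code with $M$ syndromes succeeds with probability at most $F(t)+Me^{-t}$.
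\item[(b)] Some deterministic code with $M$ syndromes succeeds with probability at least $F(\log M)$.
\end{itemize}
\end{proposition}

\begin{proof}
Integrating out $E$ and using $e^{Z}=1/p(X|Y)$, we get
\begin{equation}
 F(t)=\Exp\big[(1-e^{Z-t})_+\big]=\Exp\Big[\sum_x\big(p(x|Y)-e^{-t}\big)_+\Big].
 \label{eq:F}
\end{equation}

(a) On input $(x,y)$ the code succeeds with probability $w(x,y)=\sum_m\enc(m|x)\dec(x|m,y)$. We have $0\le w\le1$, and $\sum_xw(x,y)\le M$ because $\enc\le1$. Therefore
\begin{equation*}
 \sum_xp(x|y)\,w(x,y)\le\sum_x\big(p(x|y)-e^{-t}\big)_++Me^{-t}.
\end{equation*}
Now average over $y$.

(b) Assign independent uniform syndromes to the elements of $\cX$. Bob forms the list $L_y=\{x:p(x|y)>1/M\}$ and outputs its first member with the received syndrome, in a fixed ordering of $\cX$. If there is none, he outputs a fixed symbol. He succeeds whenever $X\in L_y$ and no other member of $L_y$ has the same syndrome as $X$. By the union bound, given $Y=y$ this has probability at least
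\begin{equation*}
 \sum_{x\in L_y}p(x|y)-\frac{|L_y|}{M}=\sum_x\Big(p(x|y)-\frac1M\Big)_+ .
\end{equation*}
By~\eqref{eq:F}, the average over $y$ is $F(\log M)$. Some fixed assignment does at least as well as the random one.
\end{proof}

\subsection{Normal Approximation}

\begin{lemma}
\label{lm:normal}
Let $Z_1,Z_2,\dots$ be i.i.d.\ real random variables with mean $H$, variance $V>0$ and finite third absolute moment, and let $S=Z_1+\dots+Z_n$. There is a constant $K$ such that, for all $n\ge2$ and all real $t$,
\begin{equation*}
 \Big|\Pr[S+E\le nH+t]-\Phi\big(t/\sqrt{nV}\big)\Big|\le K/\sqrt n .
\end{equation*}
\end{lemma}

\begin{proof}
The functions $\phi(u)=\Exp[e^{iu(Z_1-H)}]$ and $\gamma(u)=e^{-Vu^2/2}$ both equal $1-Vu^2/2+O(|u|^3)$. So there are $a,C>0$ with
\begin{equation}
 |\phi(u)|\le e^{-Vu^2/4}\quad\text{and}\quad|\phi(u)-\gamma(u)|\le C|u|^3\qquad\text{for }|u|\le a .
 \label{eq:taylor}
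\end{equation}
Let $G$ be normal with mean $0$ and variance $nV$. Its density is at most $(2\pi nV)^{-1/2}$ and $\Exp[E]=1$, so $\Pr[G+E\le t]$ is within $(2\pi nV)^{-1/2}$ of $\Phi(t/\sqrt{nV})$. It remains to compare $S-nH+E$ with $G+E$. Both have densities, and their characteristic functions are $\phi^n/(1-iu)$ and $\gamma^n/(1-iu)$. Since $|1-iu|\ge\max\{1,u\}$, Eq.~\eqref{eq:inv} bounds the difference of their distribution functions by
\begin{equation*}
 \int_0^a\frac{|\phi^n-\gamma^n|}{u}\,du+\int_a^\infty\frac{\gamma^n}{u^2}\,du+\int_a^\infty\frac{|\phi|^n}{u^2}\,du .
\end{equation*}
On $[0,a]$, Eq.~\eqref{eq:taylor} gives $|\phi^n-\gamma^n|\le nCu^3e^{-(n-1)Vu^2/4}$, so the first integral is $O(n\cdot n^{-3/2})$. The second is at most $e^{-nVa^2/2}/a$.

For the third, put $m=\lfloor n/2\rfloor$. Then $|\phi(u)|^n\le|\phi(u)|^{2m}=\Exp[e^{iuD}]$, where $D$ is the difference of two independent copies of $Z_1+\dots+Z_m$. The triangle $\Lambda(u)=(1-|u|/a)_+$ has the nonnegative Fourier transform $\hat\Lambda(x)=\int e^{iux}\Lambda(u)\,du=2(1-\cos ax)/(ax^2)$. Hence, for every real $v$,
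\begin{equation*}
 \int|\phi(u)|^{2m}\Lambda(u-v)\,du=\Exp\big[e^{ivD}\hat\Lambda(D)\big]\le\Exp\big[\hat\Lambda(D)\big]=\int|\phi(u)|^{2m}\Lambda(u)\,du\le\sqrt{\frac{2\pi}{mV}},
\end{equation*}
where the last step uses~\eqref{eq:taylor}. On $[a,\infty)$, the convex function $u^{-2}$ lies below its piecewise linear interpolant $\sum_{k\ge1}(ka)^{-2}\Lambda(u-ka)$. So the third integral is at most $\sqrt{2\pi/(mV)}\,\sum_{k\ge1}(ka)^{-2}=O(n^{-1/2})$.
\end{proof}

A reader who prefers to quote the Berry--Esseen theorem can obtain the lemma from it by conditioning on $E$. The proof of Theorem~\ref{th:main} then consists of Proposition~\ref{pr:one-shot} and the next subsection alone.

\subsection{Proof of Theorem~\ref{th:main}}

We apply Proposition~\ref{pr:one-shot} to $(X^n,Y^n)$. Its function $F$ becomes $F_n(t)=\Pr[S+E\le t]$, where $S=\sum_{j=1}^nZ_j$ and $Z_j=-\log p(X_j|Y_j)$. Put $z=\Phi^{-1}(1-\eps)$ and $t_n=nH+\sqrt{nV}\,z$. There is a constant $b$ such that, for large $n$,
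\begin{equation}
 F_n(t_n-b)\le1-\eps-\frac1{\sqrt n}\qquad\text{and}\qquad F_n(t_n+b)\ge1-\eps .
 \label{eq:b}
\end{equation}
Indeed, if $V=0$, then $F_n(t_n+s)=(1-e^{-s})_+$ and we take $b=\log(1/\eps)$. If $V>0$, we take $b=(K+2)\sqrt V/\Phi'(z)$. By Lemma~\ref{lm:normal}, $F_n(t_n\pm b)$ is then within $K/\sqrt n$ of
\begin{equation*}
 \Phi\Big(z\pm\frac{b}{\sqrt{nV}}\Big)=1-\eps\pm\frac{K+2}{\sqrt n}+O\Big(\frac1n\Big),
\end{equation*}
which gives~\eqref{eq:b}.

For an $\eps$-correct protocol, part (a) with $t=t_n-b$ yields $Me^{b-t_n}\ge1/\sqrt n$. This is~\eqref{eq:conv}.

Part (b) with $M=\lceil e^{t_n+b}\rceil$ yields an $\eps$-correct protocol. Since $S\ge0$ and $F_n(t_n+b)>0$, we have $t_n+b>0$, and so $\log M\le t_n+b+\log2$. This is~\eqref{eq:ach}. \hfill$\square$

\medskip

When $V=0$, Proposition~\ref{pr:one-shot} also gives the sharper bounds recorded for this case in~\cite{tmpe}, up to rounding. For every $n$, part (a) with $t=nH$ shows that $M\ge(1-\eps)e^{nH}$ is necessary, and part (b) shows that $M=\lceil e^{nH}/\eps\rceil$ is sufficient.

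\subsection{Sharpness of the Third-Order Terms}

This subsection is not needed for the theorem. It shows that the remaining gap cannot be narrowed for all sources at once. For constant $Y$, finite $\cX$ and $V>0$, the lower bound~\eqref{eq:conv} is known to be attained up to $O(1)$~\cite{strassen,kv,cek}.

The upper bound is attained by an erasure source. Let $X$ be a uniform bit, and let $Y$ equal $X$ or an erasure symbol, each with probability $\frac12$. Then $V>0$, and given $Y^n$ the key is uniform on $e^S$ strings. From $w\le1$ and $\sum_xw(x,y)\le M$, any code succeeds with probability at most
\begin{equation*}
 \Exp\big[\min\{1,Me^{-S}\}\big]=\Pr[S-E\le\log M]=\Phi\Big(\frac{\log M-nH}{\sqrt{nV}}\Big)+O\Big(\frac1{\sqrt n}\Big).
\end{equation*}
The last step is Lemma~\ref{lm:normal} for the variables $-Z_j$, and it is uniform in $M$. Thus $\eps$-correctness forces $\log M\ge t_n-O(1)$.

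\section{Conclusion}

The finite key limits of~\cite{tmpe} follow from one identity, Eq.~\eqref{eq:F}, and one Fourier estimate. The exponential variable in that identity supplies the regularity that a smoothing inequality would otherwise have to provide. We have not optimized the constant terms. For numerical work at a given block length, the two bounds of Proposition~\ref{pr:one-shot} can be used directly, since they involve no unspecified constants.

\end{document}
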